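# Multi-Dimensional Data with Crossing Low-Rank Unfoldings: Near-Optimal Randomized Compression and Resolution-Free Quantized Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularizers derived from the *fully-connected tensor network* (FCTN) decomposition ask all balanced unfoldings of a tensor to have low rank. These unfoldings cross one another, so the theory of Tucker, tensor-train and other tree formats does not determine the size of the model. We determine it for every family of unfoldings and every choice of ranks, at any fixed order. The answer is the volume $D$ of the largest sub-box on which all rank constraints hold automatically. The model has dimension $\Theta(D)$. Moreover, a one-pass randomized sketch with $D$ entries, up to logarithmic factors, reconstructs every tensor in polynomial time, with an error controlled by the singular-value tails of its unfoldings. No method can use fewer than $D$ linear measurements. For order-$N$ tensors of side $I$ and balanced ranks $r$ we have $D\le Ir^2$, while every tree format can be polynomially larger. Finally, we find the minimax rate, up to logarithms, for completion from dithered quantized entries under the gradient-domain FCTN prior. The rate does not depend on the resolution, and its exponent stays bounded away from zero as the order grows.

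## I. Introduction

Videos, hyperspectral sequences and dynamic medical images are tensors of order four or more. They are often too large to store exactly, and they are often observed incompletely and at low precision. Both compression and recovery rely on low-rank structure.

Low-rank tensor methods fall into two branches. Factorization methods fit the cores of a tensor network. Regularization methods penalize the singular values of a chosen family of unfoldings. The family may consist of single modes, of the prefixes of a tensor train, of the cyclic windows of a tensor ring [2], or of all balanced unfoldings, as suggested by the FCTN decomposition [3], [4]. Applying such a penalty to gradient tensors also encodes smoothness [5]. Qin, Wang, Peng, Wang and Huang [1] combined balanced unfoldings, gradient-domain nonconvex penalties, dithered quantization and randomized Tucker compression. They reported useful reconstructions from as little as $0.1\%$ of the entries. Their analysis concerns Tucker approximation error and algorithmic convergence, and leaves open how much data the model needs.

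### A. Motivations

*1) Modeling perspective.* A family of unfoldings that do not cross corresponds to a tree network. Counting and discretizing its cores gives dimensions, covering numbers and sample sizes [6]–[8]. Guarantees for quantized completion likewise rest on Tucker or CP structure [9], [10]. For crossing families no comparable parametrization is available. A rank inequality of Cadney, Huber, Linden and Winter [11] shows that balanced ranks at most $r$ force all unfolding ranks to be at most $r^2$. This gives a tensor train with $O(Ir^4)$ parameters, which turns out to be far from sharp. *The first question is how many degrees of freedom a family of rank constraints leaves, and what accuracy this permits in quantized completion.*

*2) Computational perspective.* One-pass sketches with error guarantees are known for matrices [12], [13], Tucker tensors [14], tensor trains [15] and general trees [16]. Iterating them over crossing unfoldings meets an obstacle. Khatri–Rao and tensor-train sketches [17], [18] have few rows, but they merge the sketched modes and so destroy every unfolding that separates those modes. A Kronecker sketch keeps the modes apart, but on $k$ large modes it needs $r^k$ rows to preserve an arbitrary $r$-dimensional subspace. *The second question is whether an efficient algorithm can exploit all the unfoldings at once.*

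### B. Contributions

1) For every family of unfoldings, we give a one-pass sketch of optimal size up to logarithms, with a stable polynomial-time decoder (Theorems III.1 and III.2). The main tool is a union of Kronecker sketches whose total number of rows is nearly linear in $r$.

2) We show that one number, the largest volume $D$ of an unconstrained box, governs both the dimension and the metric entropy of the model (Theorem IV.1).

3) We evaluate $D$ for the FCTN family and show that no tree format attains it (Theorem IV.2).

4) We determine the minimax rates of quantized completion, up to logarithms, under rank constraints and under the gradient-domain prior of [1] (Theorems V.1 and V.2).

The order is fixed throughout, and the logarithmic factors have large exponents that depend on it. All proofs are in the appendices.

## II. Notations and Preliminaries

*1) Notations.* Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, with $N\ge2$ and $n=\prod_iI_i$. For $S\subset[N]$ and a vector $d$, put $d_S=\prod_{i\in S}d_i$. The unfolding $X_{[S]}$ is the $I_S\times I_{S^c}$ matrix whose rows are indexed by the modes in $S$. We write $\sigma_j$ for singular values, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the Schatten-$q$ quasi-norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For a random matrix, $\|W\|_{L^2}=(\mathbb E\|W\|_F^2)^{1/2}$.

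Positive constants $c,C$ may change from line to line. They depend only on $N$, and in Section V-B also on the fixed parameters $q,\sigma,\delta$.

*2) Unfolding models.* A *cut* is a nonempty proper subset $S\subset[N]$, identified with its complement. Two cuts *cross* if each side of one meets each side of the other. Fix a nonempty family $\mathcal F$ of cuts and integer ranks $r_S\ge1$, and define

$$\tau(\mathcal X)^2=\sum_{S\in\mathcal F}\sum_{j>r_S}\sigma_j(X_{[S]})^2,\qquad \mathcal V=\{\mathcal X:\tau(\mathcal X)=0\}.$$

The *FCTN family* consists of all cuts of size $\lfloor N/2\rfloor$. It contains the *cyclic windows* $\{a+1,\dots,a+\lfloor N/2\rfloor\}$ modulo $N$.

**Definition II.1 (Free box).** An integer vector $d$ with $1\le d_i\le I_i$ is a *free box* if $\min(d_S,d_{S^c})\le r_S$ for every $S\in\mathcal F$. Put

$$D=\max\{d_1d_2\cdots d_N:\ d\text{ is a free box}\}.$$

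Every tensor supported on a free box belongs to $\mathcal V$. Thus $\mathcal V$ contains a linear space of dimension $D$.

*3) Uniformly dithered quantization.* Let $Q_\delta(z)=\delta(\lfloor z/\delta\rfloor+\frac12)$, and let the dither $\xi$ be uniform on $[-\delta/2,\delta/2]$. Then

$$\mathbb E\,Q_\delta(z+\xi)=z,\qquad |Q_\delta(z+\xi)-z|\le\delta. \tag{1}$$

The value $\delta=0$ stands for no quantization.

## III. Randomized Compression Algorithms for Arbitrary Families of Unfoldings

Let $\ell_0(N)$ be a sufficiently large integer, and set

$$\ell=\max\{\ell_0(N),\lceil\log_2 4n\rceil\},\qquad L=48\ell^{4N},\qquad \lambda=\ell(\ell L^2)^N.$$

These values stay fixed during the recursions below. All intermediate tensors have sides $d_i\le I_i$.

### A. Proposed Sparse-Grid Sketch

An *$s$-sketch* of $\mathbb R^d$ is the identity if $s\ge d$. Otherwise it is an $s\times d$ matrix of independent $\mathcal N(0,1/s)$ entries. We combine Kronecker products of many shapes, in the spirit of Smolyak's sparse grids [19].

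**Definition III.1.** For real $r\ge1$, the random matrix $\Omega(k,r)$ on $\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_k}$ is defined recursively. Set $\Omega(0,r)=1$. For $k\ge1$, stack vertically the matrices

$$\Omega_a\otimes G_a,\qquad a=0,1,\dots,\lceil\log_2\min(r,d_k)\rceil.$$

Here $G_a$ is an $(L2^a)$-sketch of $\mathbb R^{d_k}$, $\Omega_a$ is a copy of $\Omega(k-1,Lr/2^a)$, and all these matrices are independent.

There are at most $\ell$ values of $a$. By induction, $\Omega=\Omega(k,r)$ consists of at most $\ell^k$ *blocks*, each a Kronecker product of independent one-mode sketches, and

$$\operatorname{rows}(\Omega)\le(\ell L^2)^kr,\qquad \mathbb E\|\Omega x\|^2\le\ell^k\|x\|^2. \tag{2}$$

**Lemma III.1.** *Let $U$ be a fixed subspace of dimension at most $r$, with orthogonal projector $P$, and let $\Omega=\Omega(k,r)$ with $k\le N$. From $U$ and the factors of $\Omega$ one can compute a matrix $H$ with range in $U$ and $\|H\|\le\ell^{2k}$, such that*

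$$\|H\Omega x-Px\|_{L^2}\le\tfrac14\|x\|\quad\text{for every fixed }x.$$

We make this reconstruction exact by iterating over independent copies, as in Gross's golfing scheme [20]. Take copies $\Omega_1,\dots,\Omega_\ell$ with corresponding matrices $H_j$. Put $T_j=P-H_j\Omega_j$ and $T=T_\ell\cdots T_1P$. The construction *succeeds* if $\|T\|\le\frac12$, and we then set

$$K_j=(\mathrm{Id}-T)^{-1}T_\ell\cdots T_{j+1}H_j. \tag{3}$$

Otherwise we set $K_j=0$.

**Lemma III.2.** *The construction succeeds with probability at least $1-4\cdot8^{-\ell}$, and then $\sum_jK_j\Omega_ju=u$ for all $u\in U$. If $W_j$ are random matrices such that the pairs $(\Omega_j,W_j)$ are independent across $j$, then*

$$\Big\|\sum_jK_jW_j\Big\|_{L^2}\le3\ell^{2N}\max_j\|W_j\|_{L^2}.$$

### B. Proposed Compression and Reconstruction Algorithms

> **Algorithm 1: Encode$(\mathcal X,\mathcal F)$**
>
> 1. If $\mathcal F$ is empty, store the entries of $\mathcal X$, quantized with independent dithers, and stop.
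> 2. Let $S$ be the first cut of $\mathcal F$, and let $M=X_{[S]}$.
> 3. Draw independent sparse-grid sketches $\Omega_1,\dots,\Omega_\ell$ on the modes $S^c$ with parameter $r_S$, and $\Psi_1,\dots,\Psi_\ell$ on the modes $S$ with parameter $\lambda r_S$.
> 4. Fold each block of each $M\Omega_j^T$ and $\Psi_jM$ into an order-$N$ tensor. Encode it with the family $\mathcal F\setminus\{S\}$ and fresh randomness.

> **Algorithm 2: Decode**
>
> 1. If $\mathcal F$ is empty, return the stored tensor.
> 2. Decode all blocks recursively, obtaining estimates $\hat Y_j$ of $M\Omega_j^T$ and $\hat Z_j$ of $\Psi_jM$.
> 3. Let $U$ be the column space of $[\hat Y_1,\dots,\hat Y_\ell]$. By (2), $\dim U\le\lambda r_S$.
> 4. Compute (3) for $U$ and $\Psi_1,\dots,\Psi_\ell$. Return $\hat M=\sum_jK_j\hat Z_j$, folded into a tensor.

**Algorithm description.** Each level is a two-sided sketch of generalized Nyström type [12], [13]. The difference is that every block is a modewise image of its input. It therefore inherits the low rank of every other unfolding, whether or not that unfolding crosses $S$. After all cuts have been processed, each remaining tensor has the shape of a free box, up to logarithmic factors.

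Before quantization, every stored number has the form $\langle\mathcal X,v_1\otimes\cdots\otimes v_N\rangle$, with vectors independent of $\mathcal X$. Hence the sketch can be accumulated in one pass. As usual, the random matrices are shared with the decoder and are not counted as stored data.

### C. Theoretical Analysis on Size and Error

**Theorem III.1 (Main theorem).** *For every family $\mathcal F$, all ranks $r_S$ and all sizes $I_i$, Algorithm 1 stores at most $\ell^CD$ numbers. Both algorithms use at most $\ell^Cn^3$ arithmetic operations, where a singular value decomposition is given its usual cubic cost. For every tensor $\mathcal X$ and every $\delta\ge0$, there is an event $\mathcal E$ of probability at least $1-2^{-\ell}$ such that*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat{\mathcal X}-\mathcal X\|_F^2\big]\le\ell^C\big(\tau(\mathcal X)^2+D\delta^2\big).$$

The quantity $\tau(\mathcal X)$ measures each unfolding separately. The theorem does not assume that one nearby tensor satisfies all the rank constraints.

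**Theorem III.2 (Optimality).** *Any randomized method that takes fewer than $D$ linear measurements, even adaptively, recovers some $\mathcal X\in\mathcal V$ with probability zero.*

## IV. Degrees of Freedom of Unfolding-Based Models

### A. General Families

**Theorem IV.1.** *(a) The dimension of the algebraic set $\mathcal V$ satisfies*

$$D\le\dim\mathcal V\le2^{N+|\mathcal F|}D.$$

*(b) For $0<\varepsilon\le\rho$, the set $\{\mathcal X:\|\mathcal X\|_F\le\rho,\ \tau(\mathcal X)\le\varepsilon\}$ has a Frobenius net $\mathcal M$ of radius $\ell^C\varepsilon$ with*

$$\log|\mathcal M|\le\ell^CD\log(2\rho/\varepsilon).$$

For sides $I$ and ranks $r\le I$, the box formula returns the familiar counts $Ir+r^N$ for Tucker tensors and $Ir^2$ for tensor trains of order at least three, up to constants.

### B. The FCTN Family

**Theorem IV.2.** *Let all sides equal $I$ and all ranks equal $r$.*

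*(a) If $\mathcal F$ contains the cyclic windows, then $D\le Ir^2$. Equality holds when $r=I^j$ for an integer $j$ with $2j+1\le N$.*

*(b) For the FCTN family with $N=4$ and $r\le I^2$,*

$$D\asymp Ir^{3/2}+r\min(I,r)^2.$$

*(c) Let $N\ge4$ be even, let $R\ge2$ be an integer, and take the FCTN family. There are $I,r$ with $D\le N^3R^{2N-1}$ and a tensor $\mathcal X\in\mathcal V$ of norm $\sqrt N$ with the following property. Every tree tensor network within Frobenius distance $\frac12$ of $\mathcal X$ has at least $0.4R^{3N-4}$ core entries.*

**Remark IV.1.** Part (c) covers the Tucker compression of [1], and tensor trains and hierarchical formats under every ordering of the modes. Theorem III.1 improves on all of them by a factor of order $R^{N-3}$, up to logarithms.

**Remark IV.2.** A fourth-order FCTN with bond dimension $R$ has $4IR^3$ parameters and balanced ranks at most $R^4$. For $R^4\le I$, part (b) shows that these rank bounds alone leave $\Theta(IR^6+R^{12})$ degrees of freedom. This quantifies the cost of replacing the FCTN format by its unfoldings.

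## V. Related Applications

### A. Nonquantized High-Order Tensor Recovery

Theorems III.1 and IV.2(a) give the following.

**Corollary V.1.** *Every tensor of side $I\ge2$ whose balanced unfoldings have rank at most $r$ is recovered exactly, with probability at least $1-1/n$ and in time polynomial in $n$, from $Ir^2\ell^C$ nonadaptive rank-one measurements.*

No incoherence or conditioning assumption is needed. For comparison, with unstructured Gaussian measurements, every weighted sum of unfolding nuclear norms needs $\Omega(I^{\lceil N/2\rceil})$ measurements, even for $r=1$ [6].

### B. Quantized High-Order Tensor Recovery

We use the observation model of [1] without outliers:

$$y_s=Q_\delta\big(\mathcal X(\omega_s)+e_s+\xi_s\big),\qquad s=1,\dots,m.$$

The positions $\omega_s$ are uniform, $e_s\sim\mathcal N(0,\sigma^2)$, and the $\xi_s$ are dithers, all independent. Fix $\sigma>0$ and $\delta\ge0$, and let $m\ge2$. The minimax risk of a class $\mathcal C$ is

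$$\mathcal R_m(\mathcal C)=\inf_{\hat{\mathcal X}}\sup_{\mathcal X\in\mathcal C}\frac1n\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2.$$

**Theorem V.1 (Rank constraints).** *For $\mathcal C=\{\mathcal X\in\mathcal V:\|\mathcal X\|_\infty\le1\}$,*

$$c\min(1,D/m)\le\mathcal R_m(\mathcal C)\le\ell^C\log(2m)\,D/m.$$

Now let all sides equal $I\ge2$, and let $\nabla_t$ be the circular first difference along mode $t$. For $0<q<2$, define

$$\mathcal C_q=\Big\{\mathcal X:\ \|\mathcal X\|_\infty\le1,\quad \frac1{N|\mathcal F|}\sum_{t=1}^N\sum_{S\in\mathcal F}\big\|I^{1-N/2}(\nabla_t\mathcal X)_{[S]}\big\|_q^q\le1\Big\}.$$

For the FCTN family and $q\le1$, this is a ball of the FCTN-GNTCTV regularizer of [1], with penalty $|\cdot|^q$, equal weights and all gradient directions. The factor $I^{1-N/2}$ converts differences into derivatives and sums into integrals over $[0,1]^N$.

Put $\beta=1/q-1/2$. For $w\in[0,\infty)^N$, write $w(S)=\sum_{i\in S}w_i$ and $|w|=w([N])$, and set

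$$b(w)=\max_{S\in\mathcal F}\min\{w(S),w(S^c)\},\qquad p=\max_{w\ne0}\frac{|w|}{\max_iw_i+\beta\,b(w)}. \tag{4}$$

**Theorem V.2 (Gradient-domain prior).** *For every family $\mathcal F$,*

$$c\,m^{-2/(2+p)}\le\mathcal R_m(\mathcal C_q)\le C(\log2m)^C\,m^{-2/(2+p)}.$$

*The upper bound holds for every $I$, and the lower bound for $I\ge2m^{1/3}$. If $\mathcal F$ contains the cyclic windows, in particular for the FCTN family, then*

$$p=\max_{1\le j\le N}\frac{j}{1+\beta\lfloor j/2\rfloor},\qquad\text{and hence}\qquad \frac2{2+p}\ge\min\Big\{\frac23,\frac{2-q}{2+q}\Big\}. \tag{5}$$

*No family has a smaller value of $p$.*

For the FCTN family and the convex choice $q=1$, the exponents are as follows.

| Order $N$ | 2 | 3, 4 | 5, 6 | 7, 8 | $N\to\infty$ |
|---|---|---|---|---|---|
| $2/(2+p)$ | $3/5$ | $1/2$ | $4/9$ | $5/12$ | $1/3$ |

**Remark V.1.** The theorem separates the roles of the three ingredients of the regularizer in [1].

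- *Gradients* remove the dependence on resolution. The risk depends on the number of samples, however small the sampling ratio is.
- *Many balanced unfoldings* keep the exponent away from zero. By (4), the single-mode family has $p\ge N/(1+\beta)$, and a single unfolding has $p\ge N/2$. The at most $N$ cyclic windows already give the optimal exponent.
- *Nonconvex penalties* describe smaller classes with faster rates. For $q\le2/5$, the rate is the one-dimensional rate $m^{-2/3}$ at every order.

## VI. Conclusions and Future Work

The largest free box determines the dimension, the sketch size and the statistical complexity of every model defined by unfolding ranks. The upper bounds in Section V-B use least squares over a finite net, which is not computationally efficient, and they make no claim about the ADMM iterates of [1]. It remains open to remove the logarithmic factors from Theorem III.1, and to determine which completion rates can be reached in polynomial time from uniformly sampled entries.

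## Appendix A: Proofs of Lemmas III.1 and III.2

We use the following bound [21, Theorem 1.5]. Let $M_i$ be fixed $n_1\times n_2$ matrices with $\|\sum M_iM_i^T\|\le1$ and $\|\sum M_i^TM_i\|\le1$. For independent standard Gaussians $g_i$,

$$\mathbb P\Big(\Big\|\sum g_iM_i\Big\|\ge t\Big)\le(n_1+n_2)e^{-t^2/2}. \tag{6}$$

**Proof of Lemma III.1.** We construct $H$ by induction on $k$, with error at most $\epsilon_k\|x\|$. For $k=0$, take $H=P$ and $\epsilon_0=0$.

Let $k\ge1$. For a matrix or vector $B$ whose rows are indexed by $k$ modes, write $B^{(u)}$ for the row slice in which the last index equals $u$.

*Step 1: splitting the projector.* The positive semidefinite matrix $\Gamma=\sum_uP^{(u)}P^{(u)T}$ has trace at most $r$ and norm at most $\min(r,d_k)$. Let $F_0$ be its spectral projector for $[0,1]$, and let $F_a$ be the one for $(2^{a-1},2^a]$ when $a\ge1$. The levels in Definition III.1 cover the spectrum. With $B_a=(F_a\otimes\mathrm{Id})P$, we have

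$$\sum_aB_a^T=P,\qquad\|B_a\|\le1,\qquad\sum_uB_a^{(u)}B_a^{(u)T}=F_a\Gamma F_a\preceq2^a\,\mathrm{Id}. \tag{7}$$

*Step 2: sketching the last mode.* Let $A_a=(\mathrm{Id}\otimes G_a)B_a$ if this matrix has norm at most $\ell$, and let $A_a=0$ otherwise. We claim that

$$\|A_a^T(\mathrm{Id}\otimes G_a)x-B_a^Tx\|_{L^2}\le\sqrt{3/L}\,\|x\|. \tag{8}$$

The left side is zero if $G_a$ is the identity. Otherwise put $s=L2^a$ and $J=G_a^TG_a-\mathrm{Id}$, and drop the subscript $a$ on $B$. Without truncation, the error is $\sum_{u,v}J_{uv}B^{(u)T}x^{(v)}$. Since $\mathbb EJ_{uv}J_{u'v'}=(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'})/s$, its mean square is

$$\frac1s\sum_{u,v}\Big(\|B^{(u)T}x^{(v)}\|^2+\langle B^{(u)T}x^{(v)},B^{(v)T}x^{(u)}\rangle\Big)\le\frac2s\sum_{u,v}\|B^{(u)T}x^{(v)}\|^2\le\frac2L\|x\|^2.$$

The last inequality uses (7).

The matrix $(\mathrm{Id}\otimes G_a)B$ is a Gaussian series with coefficients $s^{-1/2}B^{(u)}\otimes e_j$, where $e_j$ runs over the standard basis of $\mathbb R^s$. Its two variance matrices are $B^TB$ and $s^{-1}(\sum_uB^{(u)}B^{(u)T})\otimes\mathrm{Id}$, and both have norm at most one. By (6), truncation has probability at most $2ne^{-\ell^2/2}\le1/L$. When it occurs, the error is $\|B^Tx\|\le\|x\|$. This proves (8).

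*Step 3: the remaining subspace is small.* Let $U_a$ be the span of the columns of all row slices of $A_a$, and let $P_a$ be its projector. If $a\ge1$, then $U_a$ lies in the range of $F_a$, whose dimension is at most $r/2^{a-1}$. If $a=0$, there are at most $L$ slices, each of rank at most $r$. In both cases,

$$\dim U_a\le Lr/2^a,\qquad A_a^T(P_a\otimes\mathrm{Id})=A_a^T.$$

The space $U_a$ depends on $G_a$ but not on $\Omega_a$. Conditionally on $G_a$, let $H_a$ be the matrix given by induction for $U_a$ and $\Omega_a$.

*Step 4: assembly.* Let $H$ be the horizontal concatenation of the matrices $A_a^T(H_a\otimes\mathrm{Id})$. Its range lies in $U$, and $\|H\|\le\ell\cdot\ell\cdot\ell^{2k-2}=\ell^{2k}$. With $z_a=(\mathrm{Id}\otimes G_a)x$,

$$H\Omega x-Px=\sum_aA_a^T\big((H_a\Omega_a-P_a)\otimes\mathrm{Id}\big)z_a+\sum_a\big(A_a^Tz_a-B_a^Tx\big).$$

Apply the induction hypothesis to each slice of $z_a$, conditionally on $G_a$, and use $\|z_a\|_{L^2}=\|x\|$. Together with (8), this allows $\epsilon_k=\ell^2\epsilon_{k-1}+\ell\sqrt{3/L}$. Hence $\epsilon_k\le\ell^{2k}\sqrt{3/L}\le\frac14$. ∎

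**Proof of Lemma III.2.** If $W$ is independent of $\Omega_j$, then Lemma III.1, applied to each column, gives $\|T_jW\|_{L^2}\le\frac14\|W\|_{L^2}$. Thus $\mathbb E\|T\|_F^2\le16^{-\ell}n\le8^{-\ell}$, and Markov's inequality gives the success probability.

For $u\in U$ we have $H_j\Omega_ju=u-T_ju$. Telescoping yields

$$\sum_jT_\ell\cdots T_{j+1}H_j\Omega_ju=(\mathrm{Id}-T)u,$$

which proves exactness.

Finally, $H_jW_j$ is independent of $T_{j+1},\dots,T_\ell$, and the inverse in (3) has norm at most $2$. Therefore $\|K_jW_j\|_{L^2}\le2\cdot4^{j-\ell}\ell^{2N}\|W_j\|_{L^2}$. Summing over $j$ completes the proof. ∎

## Appendix B: Proofs of Theorems III.1 and III.2

**Proof of Theorem III.1.**

*Size and cost.* The recursion has depth $|\mathcal F|\le2^N$ and branching at most $2\ell^{N+1}$, so it has at most $\ell^C$ nodes. Each node performs at most $\ell^C$ products and decompositions of matrices with sides at most $\ell^Cn$. This gives the running time.

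When $S$ is processed, (2) shows that each resulting block has $\min(d_S,d_{S^c})\le\lambda^2r_S$. Sides never increase, so the shape $d$ of a leaf satisfies this inequality for every $S\in\mathcal F$.

Put $d_i'=\max(1,\lfloor d_i/\lambda^2\rfloor)$. On the smaller side of a cut, either every $d_i'$ equals $1$, or some factor has been divided by at least $\lambda^2$. Hence $d'$ is a free box. Since $d_i\le2\lambda^2d_i'$, every leaf has at most $(2\lambda^2)^ND$ entries. This proves the size bound. By (1), the quantization error of a leaf has Frobenius norm at most $\nu=\delta(2\lambda^2)^{N/2}\sqrt D$.

*Induction statement.* Keep $\tau$ defined by the full family. We show that a call with $h$ remaining cuts, on any fixed input $\mathcal X$, has a good event $\mathcal E$ with

$$\|\mathbf 1_{\mathcal E}(\hat{\mathcal X}-\mathcal X)\|_{L^2}\le(31\ell^{6N})^h\big(\tau(\mathcal X)+\nu\big). \tag{9}$$

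This event is determined by the input and the randomness of the call. Its failure probability is at most $\eta_h$, where $\eta_0=0$ and $\eta_h=2\ell^{N+1}\eta_{h-1}+8^{1-\ell}$. For large $\ell_0(N)$ we have $\eta_{|\mathcal F|}\le2^{-\ell}$, so (9) implies the theorem. The case $h=0$ was just proved.

Let $h\ge1$, and put $\gamma=(31\ell^{6N})^{h-1}(\tau(\mathcal X)+\nu)$. A modewise sketch does not increase any unfolding rank, and it preserves squared norms in expectation. Applying it to the best approximation of each unfolding shows that every child $\mathcal X'$ satisfies $\mathbb E\tau(\mathcal X')^2\le\tau(\mathcal X)^2$.

Let $\mathcal A_j$ be the event that all children arising from $\Omega_j$ are good, and define $\mathcal B_j$ likewise for $\Psi_j$. Conditioning on the inputs of the children and using induction gives

$$\|\mathbf 1_{\mathcal A_j}(\hat Y_j-M\Omega_j^T)\|_{L^2}\le\ell^{N/2}\gamma,\qquad\|\mathbf 1_{\mathcal B_j}(\hat Z_j-\Psi_jM)\|_{L^2}\le\ell^{N/2}\gamma. \tag{10}$$

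*The column space.* Choose $M_0$ of rank at most $r_S$ with $\|M-M_0\|_F\le\tau(\mathcal X)\le\gamma$. For the analysis only, let $K_j^0$ be the matrices (3) for the row space of $M_0$ and the sketches $\Omega_j$. Let $\mathcal A$ be the event that this construction succeeds and all $\mathcal A_j$ hold. Put

$$W_j=\mathbf 1_{\mathcal A_j}(\hat Y_j-M_0\Omega_j^T)^T.$$

The pairs $(\Omega_j,W_j)$ are independent, because different branches use fresh randomness. By (2) and (10), $\|W_j\|_{L^2}\le2\ell^{N/2}\gamma$. On $\mathcal A$, exactness gives

$$\sum_j\hat Y_j(K_j^0)^T-M_0=\Big(\sum_jK_j^0W_j\Big)^T.$$

The first sum has its columns in the decoder's space $U$. If $P$ projects onto $U$, Lemma III.2 therefore yields

$$\|\mathbf 1_{\mathcal A}(M-PM)\|_{L^2}\le\gamma+6\ell^{5N/2}\gamma\le7\ell^{3N}\gamma. \tag{11}$$

*The coefficients.* Condition on all randomness in the $\Omega$-branches. This fixes $U$ and $\mathcal A$, and leaves the $\Psi$-branches independent. Let $\mathcal B$ be the event that the decoder's construction (3) succeeds and all $\mathcal B_j$ hold. On $\mathcal B$,

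$$\hat M-PM=\sum_jK_jW_j',\qquad W_j'=\mathbf 1_{\mathcal B_j}(\hat Z_j-\Psi_jM)+\Psi_j(M-PM).$$

By (2), (10) and Lemma III.2, the conditional $L^2$ norm of this sum is at most $3\ell^{3N}(\gamma+\|M-PM\|_F)$. Take $\mathcal E=\mathcal A\cap\mathcal B$. Using (11),

$$\|\mathbf 1_{\mathcal E}(\hat M-M)\|_{L^2}\le3\ell^{3N}(\gamma+7\ell^{3N}\gamma)+7\ell^{3N}\gamma\le31\ell^{6N}\gamma.$$

A union bound over the children and the two constructions gives the stated $\eta_h$. This proves (9). ∎

**Proof of Theorem III.2.** Draw $\mathcal X$ as a standard Gaussian tensor supported on a largest free box. Condition on the method's randomness and, successively, on its fewer than $D$ answers. The conditional law is a nondegenerate Gaussian on an affine space of positive dimension, so the output equals $\mathcal X$ with probability zero. Fubini's theorem gives a fixed $\mathcal X$ with this property. ∎

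## Appendix C: Proofs of Theorems IV.1 and IV.2

**Proof of Theorem IV.1(a).** The lower bound follows from Definition II.1. For the upper bound, stratify $\mathcal V$ into finitely many smooth manifolds on which each unfolding in $\mathcal F$ has constant rank. Let $\mathcal T$ be the tangent space of a stratum at $\mathcal X$, and let $U_S,U_{S^c}$ be the column and row spaces of $X_{[S]}$. Then

$$\mathcal T\subset\mathcal T_S:=U_S\otimes\mathbb R^{I_{S^c}}+\mathbb R^{I_S}\otimes U_{S^c}.$$

Order multi-indices lexicographically. For a subspace $W$, let $\operatorname{in}(W)$ be the set of first nonzero positions of its nonzero elements. Gaussian elimination gives $|\operatorname{in}(W)|=\dim W$. The first nonzero position of $u\otimes v$ combines those of $u$ and $v$. Hence $\operatorname{in}(\mathcal T_S)$ contains

$$\{x:\ x|_S\in\operatorname{in}(U_S)\ \text{ or }\ x|_{S^c}\in\operatorname{in}(U_{S^c})\}.$$

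This set has $\dim\mathcal T_S$ elements, so it equals $\operatorname{in}(\mathcal T_S)$ and contains $\operatorname{in}(\mathcal T)$.

Split $\operatorname{in}(\mathcal T)$ into at most $2^{|\mathcal F|}$ classes, according to which alternative holds for each cut. For a nonempty class $A$, every cut $S$ has a side $S'$ on which the projection of $A$ has at most $r_S$ points.

We finish with the entropy argument behind Shearer's inequality and the Bollobás–Thomason box theorem [22]. Let $x$ be uniform on $A$, and put $a_i=\exp\mathrm H(x_i\mid x_1,\dots,x_{i-1})\in[1,I_i]$, where $\mathrm H$ is Shannon entropy. The chain rule gives $\prod_ia_i=|A|$. Since conditioning reduces entropy, $\prod_{i\in S'}a_i\le\exp\mathrm H(x|_{S'})\le r_S$. Thus $(\lfloor a_i\rfloor)_i$ is a free box, and $|A|\le2^ND$. ∎

**Proof of Theorem IV.1(b).** Run Algorithm 1 with $\delta=\varepsilon/\sqrt D$. Before quantization, each leaf has mean squared norm $\|\mathcal X\|_F^2$. By Theorem III.1 and Markov's inequality, each $\mathcal X$ in the set satisfies both of the following with probability at least $\frac12$:

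- its reconstruction error is at most $\varepsilon'=\ell^C\varepsilon$;
- all its stored numbers have absolute value at most $\ell^C\rho$.

The stored numbers lie on a grid of step $\delta$, and $D\le2^\ell$. The number $Q$ of records with the second property therefore satisfies $\log Q\le\ell^CD\log(2\rho/\varepsilon)$.

Consider a finite subset whose points are more than $2\varepsilon'$ apart. By averaging, one realization of the matrices and dithers gives both properties for at least half of its points. These points have distinct records, so the subset has at most $2Q$ elements. A maximal such subset is the required net. ∎

**Lemma C.1.** *If $\mathcal F$ contains the cyclic windows, then the function in (4) satisfies $b(w)\ge(|w|-\mu)/2$, where $\mu=\max_iw_i$.*

*Proof.* Two disjoint windows cover all but at most one mode. The lighter has weight at most $|w|/2$, and the heavier at least $(|w|-\mu)/2$. Slide from the lighter to the heavier, stopping as soon as the weight is at least $(|w|-\mu)/2$. Each step changes the weight by at most $\mu$, so the weight is then at most $(|w|+\mu)/2$. ∎

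**Proof of Theorem IV.2.** (a) For a free box put $w_i=\log d_i$. Then $b(w)\le\log r$, and Lemma C.1 gives $|w|\le\log I+2\log r$. If $r=I^j$, a box with $2j+1$ sides equal to $I$ and the others equal to $1$ is free.

(b) Sort the sides of a free box so that $d_1\ge d_2\ge d_3\ge d_4$. If $d_2d_3\le r$, then $d_4\le\sqrt r$, and the volume is at most $Ir^{3/2}$. Otherwise $d_1d_4\le r$, so $d_2,d_3\le u:=\min(I,r)$, and the volume is at most $ru^2$. Conversely, the boxes $(I,\lfloor\sqrt r\rfloor,\lfloor\sqrt r\rfloor,\lfloor\sqrt r\rfloor)$ and $(u,u,u,\lfloor r/u\rfloor)$ are free.

(c) We use a direct sum of stars, extending a four-party example from [11]. For $k\in[N]$, let $\mathcal S_k$ have index $x_i\in[R]$ in each mode $i\ne k$, and index $z\in[R]^{N-1}$ in mode $k$. Its entry is $R^{-(N-1)/2}$ if $z=(x_i)_{i\ne k}$, and zero otherwise. This tensor has norm one. For a cut $A\ni k$, its unfolding has $R^{N-|A|}$ equal nonzero singular values.

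Let $\mathcal X=\bigoplus_k\mathcal S_k$. Its sides equal $I=R^{N-1}+(N-1)R\le NR^{N-1}$, and its balanced ranks equal $r=NR^{N/2}$. Part (a) gives the bound on $D$.

Suppose $\|\mathcal Y-\mathcal X\|_F\le\frac12$. For a cut $A$, restrict to a summand whose center lies on the smaller side. The Eckart–Young theorem gives

$$\operatorname{rank}Y_{[A]}\ge\tfrac34R^{\max(|A|,N-|A|)}.$$

View a tree network for $\mathcal Y$ as a tree whose leaves are the $N$ open indices, and root it at a leaf. A deepest branching core has either at least three single-mode branches, or two single-mode branches and one branch with $N-2$ modes. The dimension of each edge is at least the rank of the corresponding unfolding. This core therefore has at least $(3/4)^3R^{2(N-1)+N-2}\ge0.4R^{3N-4}$ entries. ∎

## Appendix D: Proofs of Theorems V.1 and V.2

We first record two standard statistical bounds.

**Lemma D.1.** *Let $\mathcal X$ and all members of a finite set $\mathcal M$ have entries in $[-1,1]$. The least-squares estimator over $\mathcal M$ satisfies*

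$$\frac1n\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\le\frac4n\min_{\mathcal Z\in\mathcal M}\|\mathcal Z-\mathcal X\|_F^2+\frac{C\log|\mathcal M|}m.$$

*Proof.* By (1) and Hoeffding's lemma, $\zeta_s=y_s-\mathcal X(\omega_s)$ is conditionally centered and satisfies $\mathbb E[e^{u\zeta_s}\mid\omega_s]\le e^{vu^2/2}$, where $v=\sigma^2+\delta^2$. For $g=\mathcal Z-\mathcal X$, put

$$\Delta_{\mathcal Z}=\|g\|_F^2/n,\qquad W_{\mathcal Z}=\sum_s\big(g(\omega_s)^2-2\zeta_sg(\omega_s)\big).$$

Let $\theta=\min(\frac12,\frac1{4v})$. Since $\|g\|_\infty\le2$ and $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb Ee^{-\theta W_{\mathcal Z}}\le\big(\mathbb Ee^{-\theta g(\omega_1)^2/2}\big)^m\le e^{-\theta m\Delta_{\mathcal Z}/4}.$$

Jensen's inequality gives $\mathbb E\max_{\mathcal Z}(\theta m\Delta_{\mathcal Z}/4-\theta W_{\mathcal Z})\le\log|\mathcal M|$. The estimator minimizes $W_{\mathcal Z}$, and $\mathbb EW_{\mathcal Z}=m\Delta_{\mathcal Z}$ for each fixed $\mathcal Z$. The claim follows. ∎

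**Lemma D.2.** *For each $i$, let $\phi_{i,1},\dots,\phi_{i,d_i}\in\mathbb R^{I_i}$ be orthonormal, and put $V=\prod_id_i$. Suppose that $a^2\le\sigma^2V/(4m)$ and that $\mathcal C$ contains all tensors*

$$\mathcal X_z=a\sqrt{n/V}\sum_xz_x\,\phi_{1,x_1}\otimes\cdots\otimes\phi_{N,x_N},\qquad z_x=\pm1.$$

*Then $\mathcal R_m(\mathcal C)\ge a^2/4$.*

*Proof.* This is Assouad's argument. If two sign patterns differ in one position, the laws of their unquantized samples have Kullback–Leibler divergence $2ma^2/(\sigma^2V)\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$, and quantization cannot increase it. Under the uniform prior, each sign is therefore misjudged with probability at least $\frac14$. Each wrong sign contributes at least $a^2/V$ to the normalized squared error. ∎

**Proof of Theorem V.1.** For the upper bound, apply Theorem IV.1(b) with $\rho=\sqrt n$ and $\varepsilon=\sqrt n/m$. Clip the net to $[-1,1]$, and use Lemma D.1.

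For the lower bound, take a largest free box $d$. Let the $\phi_{i,x}$ be normalized indicators of disjoint intervals of length $\lfloor I_i/d_i\rfloor$. Then $\mathcal X_z\in\mathcal V$ and $\|\mathcal X_z\|_\infty\le2^{N/2}a$. Apply Lemma D.2 with $a^2=c\min(1,D/m)$. ∎

**Proof of Theorem V.2.**

*Upper bound.* Let $\Pi_j$ project $\mathbb R^I$ onto the Fourier frequencies $f\in(-I/2,I/2]$ with $|f|<2^j$. For $\mathcal X\in\mathcal C_q$, put $\mathcal Z=\mathcal X/\sqrt n$. Telescoping gives

$$\mathcal Z=\Pi_0^{\otimes N}\mathcal Z+\sum_{j\ge1}\sum_{t=1}^N\mathcal Z_{j,t},\qquad\mathcal Z_{j,t}=\big(\Pi_j^{\otimes(t-1)}\otimes(\Pi_j-\Pi_{j-1})\otimes\Pi_{j-1}^{\otimes(N-t)}\big)\mathcal Z.$$

At frequency $f$, the difference operator has singular value $2|\sin(\pi f/I)|\ge4|f|/I$. Thus $\mathcal Z_{j,t}$ is the image of $\nabla_t\mathcal Z$ under a modewise map of norm at most $I/2^{j+1}$. With $\kappa=2^j$, it follows that

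$$\|\mathcal Z_{j,t}\|_F\le\|(\mathcal Z_{j,t})_{[S]}\|_q\le C/\kappa\qquad(S\in\mathcal F). \tag{12}$$

Set $\varepsilon=m^{-1/(2+p)}$. The pieces with $\kappa>1/\varepsilon$ have total norm at most $C\varepsilon$, and we discard them. In an orthonormal basis of the range of $\Pi_j$, each remaining piece is a tensor with sides at most $2\kappa$.

Give every cut the rank $r=\lceil(\kappa\varepsilon)^{-1/\beta}\rceil$. Every matrix satisfies

$$\sum_{i>r}\sigma_i(M)^2\le\sigma_r(M)^{2-q}\|M\|_q^q\le r^{-2\beta}\|M\|_q^2,$$

so (12) gives $\tau(\mathcal Z_{j,t})\le C\varepsilon$. For a free box of this smaller problem, put $w_i=\log d_i$. By (4),

$$|w|\le p\big(\log2\kappa+\beta\log r\big)\le p\log(C/\varepsilon).$$

Hence its value of $D$ is at most $C\varepsilon^{-p}$. Its value of $\ell$ is at most $C\log2m$, regardless of $I$.

Apply Theorem IV.1(b) to each of the $O(\log 2m)$ pieces, and discretize the constant term, which has norm at most one. Adding the nets gives a net of $\mathcal C_q/\sqrt n$ with radius $C(\log2m)^C\varepsilon$ and log-cardinality at most $C(\log2m)^C\varepsilon^{-p}$. Rescale it, clip it, and apply Lemma D.1. Since $\varepsilon^{-p}/m=\varepsilon^2$, the upper bound follows.

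*Lower bound.* Choose a maximizer $w$ in (4) with $\max_iw_i=1$, and put

$$u=1+\beta b(w),\qquad\kappa=m^{1/(|w|+2u)}\le m^{1/3},\qquad d_i=\lfloor\kappa^{w_i}\rfloor,\qquad a=c_0\kappa^{-u}.$$

Then $h_i=\lfloor I/d_i\rfloor\ge2$. Let the $\phi_{i,x}$ be consecutive disjoint translates of

$$\big(\sqrt{2/h_i}\,\sin(\pi s/h_i)\big)_{s=0}^{h_i-1}.$$

They are orthonormal. Their differences have disjoint supports and norms at most $Cd_i/I$. Therefore

$$\|\mathcal X_z\|_\infty\le2^Na,\qquad\|I^{1-N/2}\nabla_t\mathcal X_z\|_F\le Ca\kappa.$$

For $S\in\mathcal F$, the $S$-unfolding of $\nabla_t\mathcal X_z$ has rank at most $\kappa^{b(w)}$. Since $\|M\|_q\le(\operatorname{rank}M)^\beta\|M\|_F$, its normalized Schatten quasi-norm is at most $Ca\kappa^u=Cc_0$. Thus $\mathcal X_z\in\mathcal C_q$ for small $c_0$.

Also $ma^2=c_0^2\kappa^{|w|}\le2^Nc_0^2V$, so Lemma D.2 applies for small $c_0$. As $p=|w|/u$, it gives $\mathcal R_m(\mathcal C_q)\ge a^2/4=c\,m^{-2/(2+p)}$.

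*The exponent.* If $w$ is the indicator of $j$ modes, then $b(w)\le\lfloor j/2\rfloor$ for every family. So $p$ is always at least the maximum in (5).

Conversely, let $\mathcal F$ contain the windows, and normalize $\max_iw_i=1$, so that $1\le|w|\le N$. Lemma C.1 gives $b(w)\ge(|w|-1)/2$. For even $N$, any window also gives $b(w)\ge|w|-N/2$. Hence $b(w)\ge g(|w|)$, where $g$ linearly interpolates the points $(j,\lfloor j/2\rfloor)$. The nodes are $j\in\{1,N\}$ for odd $N$, and $j\in\{1,N-1,N\}$ for even $N$. The ratio $x/(1+\beta g(x))$ is monotone between consecutive nodes, so its maximum is attained at a node. This proves the formula for $p$.

Finally, $j/(1+\beta(j-1)/2)\le\max(1,2/\beta)$ for all $j\ge1$, and $\beta/(1+\beta)=(2-q)/(2+q)$. This gives the inequality in (5). ∎
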